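# Adam's Sharpness Reduction Can Destroy Sparse Recovery: A Tight Lower Bound on Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, SGD drifts along the minimizer manifold so as to reduce $\mathrm{tr}(H)$. Li, Wen and Lyu (2025) showed that Adam reduces $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$ instead. On diagonal linear networks these two measures become the $\ell_1$ and $\ell_{1/2}$ penalties, which suggests that Adam needs fewer samples to learn a sparse vector. We prove that, from a Gaussian initialization with zero initial predictor, Adam can need exponentially more.

SGD recovers a $\kappa$-sparse vector in $\mathbb R^d$ from $O(\kappa\log d)$ samples. Adam, with a small stabilizer $\epsilon$ and with $1-\beta_2=c\eta^2$ for large $c$, misses even a $1$-sparse vector from $d/\mathrm{polylog}(d)$ samples. Once $\kappa\gg\log d$ it needs $(1-o(1))d$ samples, which is tight. A larger stabilizer repairs the failure: $O(\kappa\epsilon^{-4/3}\log d)$ samples suffice from every initialization, and the exponent $4/3$ is optimal.

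## 1 Introduction

An implicit regularizer explains generalization only if training reaches a good minimizer of it. For SGD with label noise on diagonal linear networks, this step is understood. The regularizer is an $\ell_1$ norm, and Li, Wang and Arora (2022) proved that SGD finds its global minimizer however large the initialization is. As a result, $O(\kappa\log d)$ samples suffice to recover a $\kappa$-sparse ground truth.

Li, Wen and Lyu (2025) identified the corresponding regularizer for Adam. They showed that the fixed points of Adam's slow dynamics are critical points of $\mathrm{tr}(\mathrm{Diag}(H)^{1/2})$, where $H$ is the Hessian. On diagonal networks, the global minimizers of this measure also minimize the $\ell_{1/2}$ quasi-norm of the predictor. They predicted, and observed in an experiment, that Adam recovers the ground truth from less data than SGD.

However, the $\ell_{1/2}$ penalty has many critical points, and these results do not say which one Adam selects. *Can they be strengthened to a recovery guarantee like the one for SGD?*

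**Our Contributions.** We show that they cannot, and we quantify the gap.

1. In Section 4, we prove that Adam fails from a Gaussian initialization of any fixed scale. It fails with $d/\mathrm{polylog}(d)$ samples at every sparsity $\kappa\le d/\log d$, and with $0.99d$ samples when also $\kappa\gg\log d$. Adam and SGD reach the manifold at the same point, so the separation comes entirely from how they reduce sharpness.
2. In Section 5, we give the guarantee that does hold. With stabilizer $\epsilon$, Adam recovers the ground truth from every initialization given $O(\kappa\epsilon^{-4/3}\log d)$ samples. For bounded $\kappa$, this is tight up to the logarithm.
3. Our proofs rest on two deterministic tools. One is a region of the manifold from which Adam never recovers, for any design matrix. The other is a stability estimate that survives the collapse of a constant fraction of the coordinates.

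## 2 Related Work

**Implicit Bias of Label Noise.** Blanc et al. (2020) and Damian et al. (2021) related label noise to the Hessian trace. In the diagonal network of Woodworth et al. (2020), sparse recovery by label-noise SGD was studied by HaoChen et al. (2021), Li, Wang and Arora (2022), and Pillaud-Vivien et al. (2022). Chen et al. (2023) describe a related effect in which gradient noise collapses parameters to zero.

**Implicit Bias of Adam.** The closest work is Li, Wen and Lyu (2025), whose algorithm, scaling and regression problem we adopt. Zhang et al. (2026) obtain the same regularizer when $1-\beta_2=\Theta(\eta^\alpha)$ with $1<\alpha<2$, and find an additional drift at $\alpha=1$. These results identify limiting dynamics. To our knowledge, no sample-complexity lower bound for those dynamics was known. Wang and Klabjan (2024) and Jacobs et al. (2026) study sign-type methods on diagonal networks through mirror flows. We also use mirror coordinates, but for the motion that follows interpolation.

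**Nonconvex Sparse Recovery.** Global $\ell_p$ minimization with $p<1$ has strong guarantees (Chartrand, 2007; Saab and Yılmaz, 2010), although every basic feasible solution is a local minimizer (Ge et al., 2011). The existence of such points does not show that an algorithm reaches them. Zhang, Wainwright and Jordan (2017) prove that randomly initialized local descent has a slow prediction rate on a specially constructed design. Our lower bound holds for the i.i.d. design, where $\ell_1$ minimization succeeds.

## 3 Preliminaries

**Notations.** Products, quotients, powers and scalar functions of vectors act entrywise, and $\|\cdot\|$ is the Euclidean norm. We write $Z_j$ for column $j$ of $Z$, $Z_G$ for the columns in a set $G$, and $\mathrm{row}(Z)$ for the row space. The constant $C$ may change from line to line.

**Diagonal Net with Label Noise.** Let $Z$ be uniform on $\{\pm1\}^{n\times d}$ and let $y=Zw^*$. The fixed vector $w^*$ has $\kappa\ge1$ nonzero entries, each of magnitude in $[1,2]$. The parameter $\theta=(\theta^+,\theta^-)\in\mathbb R^{2d}$ represents the predictor $\hat w=(\theta^+)^2-(\theta^-)^2$, whose test loss is $\frac12\|\hat w-w^*\|^2$. At step $k$ we draw $i_k\in[n]$ and $\xi_k\in\{\pm\frac12\}$ uniformly and independently. We let $g_k$ be the gradient of $\frac12((Z\hat w-y)_{i_k}-\xi_k)^2$ at $\theta_k$.

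**Adam.** Following Li, Wen and Lyu, we omit bias correction, set $m_0=v_0=0$, and iterate
$$m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\quad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,\quad \theta_{k+1}=\theta_k-\frac{\eta\, m_{k+1}}{\sqrt{v_{k+1}}+\epsilon}.$$
We use their *2-scheme*, $1-\beta_2=c\eta^2$. The case $\beta_1=0$ is RMSProp. An *instance* is a tuple $(Z,w^*,\theta_0,\epsilon)$ in which $Z$ has rank $n$, $\theta_0$ has no zero entry, and $0<\epsilon\le\frac1{10}$.

**Slow ODE.** Put $p=\theta^2=(p^+,p^-)$, $A=[Z,-Z]$ and $\Gamma=\{p>0:Ap=y\}$. The ground truth corresponds to $p^*=(w^*_+,w^*_-)$, formed from its positive and negative parts. Define
$$s(u)=\frac1{\sqrt u+\epsilon},\qquad \psi(u)=\int_0^us=2\sqrt u-2\epsilon\log\Big(1+\frac{\sqrt u}\epsilon\Big),\qquad R(p)=\sum_j\psi(p_j).$$
On $\Gamma$ we have $H_{jj}=4p_j$, so $R$ is exactly the regularizer that Li, Wen and Lyu derive for $\epsilon>0$.

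The *landing point* of $\theta_0$ is the unique $p(0)\in\Gamma$ with $\log p(0)-\log\theta_0^2\in\mathrm{row}(A)$. Starting there, with $v(0)=0$, let $p^c(t)$ solve
$$\dot p=p\,S\,(a-S),\qquad S=s(v),\qquad \dot v=c(p-v).\tag{1}$$
Here $a(t)$ is the unique vector in $\mathrm{row}(A)$ for which $A\dot p=0$. We write $p^\infty(t)$ for the solution with $v\equiv p$, which is a preconditioned gradient flow of $R$ on $\Gamma$.

**Theorem 3.1 (Slow Limit).** *Fix an instance, $c\in(0,\infty)$, $\beta_1\in[0,1)$ and $0<T<T'$. As $\eta\to0$,*
$$\max_{T\le k\eta^2\le T'}\|\theta_k^2-p^c(k\eta^2)\|\to0\quad\text{in probability}.$$
*The same holds for SGD, with the same landing point and with $S\equiv1$ in (1).*

This is the diagonal-net counterpart of Theorem 5.1 of Li, Wen and Lyu. Their displayed drift carries an additional leading factor $2S$, which does not change the fixed points. Since we need whole trajectories, started far from a noncompact manifold, we derive (1) directly in Appendix A.

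**Definition 3.1 (Recovery and Failure).** On a given instance, a property of the iterates holds *in the long run* if there are $c_0,T>0$ for which the following is true. For all $c\ge c_0$, $\beta_1\in[0,1)$ and $T'>T$, the probability that the property holds at every step with $T\le k\eta^2\le T'$ tends to $1$ as $\eta\to0$.

- The optimizer *recovers* $w^*$ if, for every $\delta>0$, $\|\hat w_k-w^*\|\le\delta$ in the long run.
- It *fails* if $\min_{j\in\mathrm{supp}(w^*)}\hat w_{k,j}/w_j^*\le0.01$ in the long run.

Thus failure means losing an entire coordinate of the signal. When $\kappa=1$, the test loss is then at least $98\%$ of that of the zero predictor.

Our benchmark is the following known result, for which Appendix F includes a short proof.

**Proposition 3.1 (Li, Wang and Arora, 2022).** *For every $\gamma\in(0,1)$ there is $C$ such that, if $C\kappa\log d\le n\le(1-\gamma)d$, then with probability at least $1-Ce^{-n/C}$ over $Z$, SGD recovers $w^*$ from every $\theta_0$ without zero entries.*

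## 4 Adam Needs Almost $d$ Samples

### 4.1 The Lower Bound

We tie the two halves of the initialization, as in Woodworth et al. (2020), so that the initial predictor is zero.

**Theorem 4.1.** *Fix $\sigma>0$, and let $\theta_0^+=\theta_0^-\sim\mathcal N(0,\sigma^2I_d)$ be independent of $Z$. Suppose that*
$$1\le\kappa\le\frac d{\log d},\qquad 0<\epsilon\le\frac1{\kappa d\log^2d}.$$

*(a) For every $\gamma\in(0,1)$ there is $C=C(\gamma,\sigma)$ such that, if $d\ge C$ and $n\le(1-\gamma)d$, Adam fails with probability at least*
$$1-\exp\Big(-\frac1C\sqrt{\frac\kappa{\log d}}\Big)-\frac Cd .$$

*(b) For every $\delta\in(0,1)$ there is $C=C(\delta,\sigma)$ such that, if $d\ge C$ and $n\le d/\log^Cd$, Adam fails with probability at least $1-\delta$.*

*Both probabilities are over $Z$ and $\theta_0$.*

The range of $n$ in (a) cannot be extended to $n=d$. There $Z$ is invertible with probability $1-o(1)$, and every interpolating predictor equals $w^*$. For $\kappa\gg\log d$, Adam therefore gains asymptotically nothing from sparsity. For $\kappa=1$, part (b) and Proposition 3.1 give an exponential separation on the same data and the same initialization.

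### 4.2 Interpretation

Ignore the constraint term $a$ for a moment. SGD then follows $\dot p_j=-p_j$. All coordinates shrink at the same relative rate, so a coordinate that starts small remains available when the data call for it.

Adam with $c=\infty$ follows $\dot p_j=-p_j/(\sqrt{p_j}+\epsilon)^2\approx-1$. All coordinates shrink at the same absolute rate, and coordinate $j$ collapses at time about $p_j(0)$. Features are thus eliminated in the order of their initial magnitudes, an order that carries no information about $w^*$.

This does not contradict the experiment of Li, Wen and Lyu. Our result is asymptotic and uses the spread of the initial magnitudes. It makes no claim about constant or vanishing initializations.

### 4.3 Technical Difficulties and Proof Insights

**Collapsed coordinates can return.** Since $\epsilon>0$, no coordinate ever reaches zero. The multiplier $a$ may also become very large when few coordinates remain. We avoid bounding it quantitatively at late times. In the mirror coordinate
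$$x=2\sqrt p+\epsilon\log p,$$
the flow $p^\infty$ reads $\dot x=a-s(p)$, and pairing with $p-p^*$ cancels $a$. This gives a region from which at least one support coordinate is always collapsed (Appendix B).

**The data could rescue the support.** We must show that $\int a\,dt$ stays small while up to a constant fraction of the coordinates collapse. A direct Gronwall argument is useless, because the Lipschitz constant of the flow grows polynomially in $1/\epsilon$. Instead we bound the total variation of each coordinate's response, uniformly in $\epsilon$. A dyadic maximal inequality then closes the estimate at a logarithmic cost (Appendix D).

## 5 A Larger Stabilizer Restores Recovery

**Theorem 5.1.** *There is a universal $C$ such that, for $n\le d/3$ and $0<\epsilon\le\frac1{10}$, each of the following holds with probability at least $1-Ce^{-n/C}$ over $Z$.*

*(a) If $n\ge C\kappa\epsilon^{-4/3}\log d$, Adam recovers $w^*$ from every $\theta_0$ without zero entries.*

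*(b) If $\kappa+n^{3/4}\le1/(C\epsilon)$, Adam fails from a nonempty open set of initializations.*

The proof is in Appendix F. Part (a) shows that Theorem 4.1 does need $\epsilon$ to be polynomially small in $d$. For bounded $\kappa$, the two parts place the threshold for recovery from all initializations at $\min(d,\epsilon^{-4/3})$, up to a logarithmic factor.

**Takeaway.** As $\epsilon$ decreases, Adam's regularizer approaches the $\ell_{1/2}$ penalty, while the number of samples needed to guarantee recovery grows to $d$.

## 6 Conclusions

Adam's sharpness measure has sparse global minimizers, but the dynamics that reduce it can discard the true support for good. The resulting lower bound matches the trivial upper bound of $d$ samples.

Our analysis has three limits. First, $\eta\to0$ on a fixed instance, and $c$ must exceed a threshold that depends on the instance. We do not determine the sample complexity for fixed $c$ as $d\to\infty$. Second, we do not treat bias correction or independently drawn $\theta_0^+$ and $\theta_0^-$. Third, for large $\kappa$ we prove that at least one support coordinate is lost, and the fraction lost remains open.

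## A The Slow ODE

We use four published facts in the appendices.

- **(F1)** If $A$ has full row rank, then $A^\top(AWA^\top)^{-1}AW$ is bounded uniformly over positive diagonal matrices $W$ (Stewart, 1989).
- **(F2)** For a fixed set $G$ with $n\le(1-\gamma)|G|$, we have $Z_GZ_G^\top\succeq(|G|/C)I$ with probability at least $1-2e^{-|G|/C}$, where $C=C(\gamma)$ (Rudelson and Vershynin, 2009).
- **(F3)** For $n\le d$, we have $\|Z\|_{\rm op}\le C\sqrt d$ with probability at least $1-2e^{-d}$ (same reference).
- **(F4)** With probability at least $1-2e^{-n/C}$, every $\Delta\in\ker Z$ satisfies $\|\Delta\|_1\ge\sqrt{n/(C\log d)}\,\|\Delta\|$. This is the Kashin–Garnaev–Gluskin bound for sign matrices (Baraniuk et al., 2008).

### A.1 Basic Properties

Let $\Pi$ be the orthogonal projection onto $\ker A$. Given $J\in\ker A$, $r\in\mathbb R^n$ and a positive vector $\varsigma$, there is a unique $\ell=\Psi(J,r,\varsigma)$ such that
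$$\Pi(\varsigma\ell)=J,\qquad Ae^\ell=y+r.$$
Indeed $\ell=(J+A^\top\lambda)/\varsigma$, where $\lambda$ minimizes $\sum_j\varsigma_je^{(J+A^\top\lambda)_j/\varsigma_j}-\langle y+r,\lambda\rangle$. This function has a positive definite Hessian. It is coercive because the columns of $A$ span $\mathbb R^n$ and come in opposite pairs. By the implicit function theorem, $\Psi$ is smooth. In particular, the landing point exists, is unique, and depends continuously on $\theta_0$.

With $x=2\sqrt p+\epsilon\log p$, define
$$M=\sum_j\big(\tfrac23p_j^{3/2}+\epsilon p_j\big),\qquad Y=-\langle p^*,x\rangle,\qquad D=M+Y,$$
$$\mathcal E=\sum_j\big(\psi(v_j)+s(v_j)(p_j-v_j)\big),\qquad \mathcal I=\sum_jp_jS_j(a_j-S_j)^2.$$
Up to an additive constant, $D$ is the Bregman divergence to $p^*$ familiar from mirror descent.

**Lemma A.1.** *For each instance and each $c\in(0,\infty]$, (1) has a unique solution on $[0,\infty)$. The following hold, with constants independent of $c$ and $t$.*

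1. *$\mathcal E\ge R(p)\ge0$ and $\dot{\mathcal E}\le-\mathcal I$. Both $p$ and $a$ are bounded.*
2. *$S=s(p)+O(e^{-ct/2}+c^{-1/2})$ and $\dot D=\langle s(p),p^*-p\rangle+O(e^{-ct/2}+c^{-1/2})$.*
3. *For each $t>0$, as $c\to\infty$, $p^c(t)\to p^\infty(t)$ and $\mathcal E(t)\to R(p^\infty(t))$.*

*Proof.* We have $a=A^\top(AWA^\top)^{-1}AWS$ with $W=\mathrm{Diag}(pS)$. By (F1) and $S\le1/\epsilon$, both $a$ and $\frac d{dt}\log p$ are bounded. Solutions therefore exist for all time.

For finite $c$ we have $v(t)=\int_0^tce^{-c(t-t')}p(t')\,dt'$. Hence $\log v(t)$ is $1$-Lipschitz in the path $\log p$, in the supremum norm. Since $\ell\mapsto s(e^\ell)$ is Lipschitz, Gronwall's inequality gives uniqueness. For $c=\infty$ the vector field is smooth.

Concavity of $\psi$ gives $\mathcal E\ge R(p)$. Using $s'<0$ and $\langle a,\dot p\rangle=0$, we get
$$\dot{\mathcal E}\le\langle S,\dot p\rangle=\langle S-a,\dot p\rangle=-\mathcal I.$$
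Thus $R(p)\le\mathcal E(0)\le\|p(0)\|_1/\epsilon$, which bounds $p$ and hence $\dot p$.

It follows that $v-p=O(e^{-ct}+1/c)$. Also $|s(v)-s(p)|\le\epsilon^{-2}|v-p|^{1/2}$, which proves the estimate on $S$. The estimate on $\dot D$ follows from
$$\dot x=\frac S{s(p)}(a-S),\qquad \dot D=\langle p-p^*,\dot x\rangle,\qquad\langle p-p^*,a\rangle=0.$$
Finally, $\frac d{dt}\log p$ is a smooth function of $(\log p,S)$, which stays in a fixed compact set on bounded time intervals. Item 3 follows from Gronwall's inequality and the bounds on $S-s(p)$ and $v-p$. ∎

### A.2 Proof of Theorem 3.1

Put $\varsigma_k=\sqrt{v_k}+\epsilon$. We remove momentum by the usual auxiliary iterate:
$$\tilde\theta_k=\theta_k-\frac{\eta\beta_1}{1-\beta_1}\frac{m_k}{\varsigma_k},\qquad\ell_k=\log\tilde\theta_k^2,\qquad r_k=A\tilde\theta_k^2-y.$$
Choose $L_0$ strictly larger than both
$$\sup_{t\le T'}\|\log p^c(t)\|_\infty\qquad\text{and}\qquad\sup_{\|r\|\le\|r_0\|+1}\|\Psi(\epsilon\Pi\ell_0,r,\epsilon\mathbf 1)\|_\infty.$$
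Stop at the first step $k^*$ with $\|\ell_k\|_\infty>L_0$, or at $\lceil T'/\eta^2\rceil$ if that is earlier. For small $\eta$, induction shows that $\theta_k,g_k,m_k,v_k$ are bounded up to $k^*$.

Write $\Delta$ for a forward difference. Since $\Delta v_k=O(\eta^2)$, we have $\Delta\varsigma_k=O(\eta)$. Each entry of $\varsigma_k$ decreases by at most $O(\eta^2)$ per step. Its total variation over a slow-time interval of length $h\in[\eta^2,T']$ is therefore $O(\sqrt h)$. The update rule gives
$$\Delta\tilde\theta_k=-\eta g_k/\varsigma_k+O(\eta\|\Delta\varsigma_k\|).\tag{2}$$

*The residual.* By (2), $\Delta r_k=O(\eta)$, with conditional mean $-\frac{4\eta}nA\,\mathrm{Diag}(e^{\ell_k}/\varsigma_k)A^\top r_k+O(\eta^2)$. Hence
$$\|r_{k+1}\|^2\le(1-\mu\eta)\|r_k\|^2+\eta X_k+O(\eta^2)$$
for some $\mu>0$ and bounded martingale differences $X_k$. Unroll this recursion and apply Azuma's inequality with a union bound. With probability $1-o(1)$,
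$$\|r_k\|^2\le(1-\mu\eta)^k\|r_0\|^2+\eta^{1/3}\quad\text{for all }k\le k^*.\tag{3}$$

*The slow variables.* Expanding the logarithm in (2) gives
$$\varsigma_k\Delta\ell_k=-2\eta\frac{g_k}{\tilde\theta_k}-\frac{\eta^2}{\varsigma_k}\frac{g_k^2}{\tilde\theta_k^2}+O(\eta\|\Delta\varsigma_k\|+\eta^3).$$
The vector $g_k/\theta_k$ equals $2((A\theta_k^2-y)_{i_k}-\xi_k)$ times row $i_k$ of $A$. So $\Pi$ annihilates it, and its entrywise square is $1+O(\|r_k\|+\eta)$. The ratio $\theta_k/\tilde\theta_k=1+O(\eta)$ is determined before $(i_k,\xi_k)$ is drawn. Consequently
$$\Pi(\varsigma_k\Delta\ell_k)=-\eta^2\Pi(1/\varsigma_k)+\eta^2X_k'+O(\eta^2\|r_k\|+\eta\|\Delta\varsigma_k\|+\eta^3),$$
where the $X_k'$ are bounded martingale differences.

Set $J_k=\Pi(\varsigma_k\ell_k)$ and sum by parts. With probability $1-o(1)$, uniformly in $k\le k^*$,
$$J_k=\epsilon\Pi\ell_0+\sum_{j<k}\Pi\big(\ell_{j+1}\Delta\varsigma_j-\eta^2/\varsigma_j\big)+o(1),\qquad v_k=c\eta^2\sum_{j<k}(e^{\ell_j}-v_j)+o(1).\tag{4}$$

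*The limit.* Take any sequence of realizations satisfying (3) and (4), with $\eta\to0$. In the time $t=k\eta^2$, the stopped paths $(J_k,v_k)$ are bounded and asymptotically equicontinuous. Along a subsequence they converge uniformly, and $k^*\eta^2\to t^*$.

Now $\ell_k=\Psi(J_k,r_k,\varsigma_k)$. By (3), $\ell_k$ approaches $\ell(t)=\Psi(J(t),0,\varsigma(t))$ uniformly over $k\eta^2\ge\sqrt\eta$. The variation bound on $\varsigma_k$ lets us pass to the limit in (4). The limit is $C^1$ on $(0,t^*)$ and satisfies
$$\Pi(\varsigma\dot\ell+1/\varsigma)=0,\qquad Ae^\ell=y,\qquad\dot v=c(e^\ell-v).$$
This is (1) started at the landing point, so $e^\ell=p^c$ on $[0,t^*]$.

The two conditions on $L_0$ exclude early stopping after and before time $\sqrt\eta$, respectively. Hence $t^*=T'$. Every subsequential limit is $p^c$, which proves the claim. For SGD, repeat the argument with $\varsigma_k\equiv\mathbf 1$, without $v$, and with $1$ in place of $\epsilon$. ∎

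## B A Region from Which Adam Never Recovers

Define the relatively open set
$$\mathcal T=\Big\{p\in\Gamma:\ R(p)<\frac1{10\epsilon},\quad Y(p)-M(p)>\|w^*\|_1\Big\}.$$

**Lemma B.1.** *If $p^\infty(T)\in\mathcal T$ for some $T\ge0$, then Adam fails.*

*Proof.* By openness we may assume $T>0$. For large $c$, Lemma A.1 shows that $p=p^c$ satisfies $p(T)\in\mathcal T$ and $\mathcal E(T)<1/(10\epsilon)$. Since $\langle s(p),p\rangle\le R(p)$, it also gives, for all $t\ge T$,
$$S\le2s(p),\qquad\dot D\ge\langle s(p),p^*\rangle-\mathcal E(T)-1.$$

By the Cauchy–Schwarz inequality,
$$\dot M=\sum_j\frac{p_jS_j(a_j-S_j)}{s(p_j)}\le\mathcal I^{1/2}\Big(2\sum_jp_j(\sqrt{p_j}+\epsilon)\Big)^{1/2}\le(3\mathcal IM)^{1/2}.$$
Integrate $\frac d{dt}\sqrt M$ and use $\int_T^\infty\mathcal I\le\mathcal E(T)$. This yields
$$M(t)\le2M(T)+\tfrac32(t-T)\mathcal E(T).$$
Since $Y=D-M$, we obtain
$$Y(t)\ge Y(T)-M(T)+\int_T^t\Big(\langle s(p),p^*\rangle-\frac1{4\epsilon}-1\Big)dt'.\tag{5}$$

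Whenever $Y\ge\|w^*\|_1$, some $i\in\mathrm{supp}(p^*)$ has $x_i\le-1$. For this $i$ we have $p_i\le e^{-1/\epsilon}\le\epsilon^2$, so $\langle s(p),p^*\rangle\ge1/(2\epsilon)$. The integrand in (5) is then positive. Hence $Y$ never falls to $\|w^*\|_1$.

At every $t\ge T$, some $i\in\mathrm{supp}(p^*)$ therefore has $p_i\le e^{-10}$. The corresponding coordinate of the predictor satisfies $\hat w_j/w^*_j\le e^{-10}<0.01$. Theorem 3.1 transfers this to the iterates. ∎

## C The Landing Point

Put $q=(\theta_0^+)^2$. The landing point has the form $p^\pm(0)=qe^{\pm h}$ with $h\in\mathrm{row}(Z)$. We bound $h$ by a leave-one-out argument, as in El Karoui et al. (2013).

**Lemma C.1.** *In the setting of Theorem 4.1, let $n\le(1-\gamma)d$. There is $C_1=C_1(\gamma,\sigma)$ such that, with probability at least $1-C_1/d$, the matrix $Z$ has rank $n$ and*
$$\|h\|_\infty\le C_1,\qquad\|h\|\le C_1\sqrt{\kappa(n+\log d)/d},\qquad\sum_jq_j^{3/2}\le C_1d.$$

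*Proof.* All the events below have probability $1-O(1/d)$. The last bound follows from Chebyshev's inequality.

We have $h=Z^\top\lambda$, where $\lambda$ minimizes
$$\Phi(\lambda)=\sum_j\big(2q_j\cosh\langle Z_j,\lambda\rangle-w_j^*\langle Z_j,\lambda\rangle\big).$$
Let $\Phi^{(j)}$ omit term $j$, and let $\lambda^{(j)}$ be its minimizer.

Choose $q_*>0$ with $\mathbb P(q_j\ge q_*)=1-\gamma/4$. The set $G_0=\{j:q_j\ge q_*\}$ is independent of $Z$ and has at least $(1-\gamma/2)d+1$ elements. By (F2), applied to each $G_0\setminus\{j\}$, the matrix $Z$ has rank $n$, and $\Phi$ and all the $\Phi^{(j)}$ are $(d/C)$-strongly convex.

Their gradients at zero are $-y$ and $-y+w_j^*Z_j$. Bernstein's inequality gives $\|y\|^2\le C\kappa(n+\log d)$. Therefore
$$\|\lambda\|,\ \|\lambda^{(j)}\|\le C\sqrt{\kappa(n+\log d)}/d.$$
Together with (F3), this bounds $\|h\|$.

The vector $\lambda^{(j)}$ is independent of $Z_j$. Hoeffding's inequality and $\kappa\le d/\log d$ give, for all $j$,
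$$|\langle Z_j,\lambda^{(j)}\rangle|\le2\sqrt{\log d}\,\|\lambda^{(j)}\|\le C.$$
Let $K\succeq(d/C)I$ be the average Hessian of $\Phi^{(j)}$ on the segment from $\lambda^{(j)}$ to $\lambda$. The optimality conditions give $K(\lambda-\lambda^{(j)})=-(2q_j\sinh h_j-w_j^*)Z_j$. With $\chi=Z_j^\top K^{-1}Z_j\in[0,C]$, this implies
$$h_j+2\chi q_j\sinh h_j=\langle Z_j,\lambda^{(j)}\rangle+\chi w_j^*.$$
The two terms on the left have the same sign, so $|h_j|\le C$. ∎

## D Stability While Coordinates Collapse

In this appendix and the next, $p=p^\infty$. Write $\int_0^ta=(b(t),-b(t))$ with $b(t)\in\mathrm{row}(Z)$. Then
$$x^\pm(t)=z^\pm(t)\pm b(t),\qquad z^\pm(t):=x^\pm(0)-\int_0^ts(p^\pm)\,dt'.\tag{6}$$

**Lemma D.1.** *Given $C_1,\omega,\nu>0$, there is $C_2$ with the following property. Let $d\ge C_2$, $\epsilon\le\omega$ and $T\le\omega^2$. Let $p^\pm(0)=qe^{\pm h}$ with $\|h\|_\infty\le C_1$. Suppose that some $G\subseteq[d]$ satisfies*
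$$p_j^+(0)\ge9\omega^2\ \text{ for }j\in G,\qquad\|f_G\|\ge\nu\|f\|\ \text{ for }f\in\mathrm{row}(Z).$$
*Put*
$$\Xi=C_2(\log d)^{C_2T}\,T\,(\|h\|+1/d).$$
*If $\Xi\le1/\log d$, then $\sup_{t\le T}\|b(t)\|\le\Xi$.*

*Proof.* Let $U$ be the inverse of $u\mapsto2u+2\epsilon\log u$, and let $P=U^2$, so that $p=P(x)$. Then
$$U'=\frac U{2(U+\epsilon)}\in\big(0,\tfrac12\big),\qquad P'=\frac{U^2}{U+\epsilon}.$$
In particular, $P'$ is an increasing $1$-Lipschitz function of $U$. Define $\phi(u)=us(u)^2$. This function is increasing, takes values in $[0,1]$, and satisfies $\phi'(u)=\epsilon s(u)^3\le1/u$.

Set $\rho=1/(C'\log d)$, where $C'$ is chosen in Step 4. For large $d$ we have $\rho\le\min(\omega,1)/2$. Fix $t\le T$ such that $\|b\|_\infty\le\rho$ on $[0,t]$. The constants $C$ in Steps 1–3 depend only on $C_1,\omega,\nu$.

Consider one coordinate and one sign. For $|\alpha|\le\rho$, let $u_\alpha=U(z+\alpha)$, which decreases in time. When $u_\alpha\ge2\rho$, we have $U(z\pm b)\ge u_\alpha-\rho\ge u_\alpha/2$. Since $\dot z=-1/(U(z\pm b)+\epsilon)$, it follows that
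$$|\dot u_\alpha|\le1/u_\alpha\quad\text{whenever }u_\alpha\ge2\rho.\tag{7}$$

**Step 1: Increments of $b$.** Define
$$W_j(t',\alpha)=P(z_j^+(t')+\alpha)-P(z_j^-(t')-\alpha),$$
so that the predictor at time $t'$ is $W(t',b(t'))$. Each $W_j$ increases in $\alpha$.

For $j\in G$ and the sign $+$, we have $u_\alpha(0)\ge2\omega$. By (7), $u_\alpha^2\ge4\omega^2-2T\ge\omega^2$ on $[0,t]$. Hence $\partial_\alpha W_j\ge\omega/2$ for $j\in G$ and $|\alpha|\le\rho$.

Let $t_1<t_2\le t$ and $f=b(t_2)-b(t_1)$. The increment of the predictor lies in $\ker Z$, so it is orthogonal to $f$. Therefore
$$\tfrac{\omega\nu^2}2\|f\|^2\le\big\langle f,\,W(t_2,b(t_2))-W(t_2,b(t_1))\big\rangle=-\big\langle f,\,W(t_2,b(t_1))-W(t_1,b(t_1))\big\rangle,$$
which gives
$$\|b(t_2)-b(t_1)\|\le C\|W(t_2,b(t_1))-W(t_1,b(t_1))\|.\tag{8}$$
At $\alpha=b_j$, the time derivative of $W_j$ is $\phi(p_j^-)-\phi(p_j^+)\in[-1,1]$. Letting $t_2\to t_1$ in (8) thus gives $\|\dot b\|\le C\sqrt d$.

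Let $\bar w_j=W_j(\cdot,0)$, and let $V_j$ be its total variation on $[0,t]$. Put $b_j^*=\sup_{[0,t]}|b_j|$ and
$$V=\|(V_j)_j\|,\qquad B=\sup_{[0,t]}\|b\|,\qquad B_*=\|(b^*_j)_j\|.$$
Since $b(0)=0$, taking $t_1=0$ in (8) gives $B\le CV$.

**Step 2: The variation of one coordinate.** Put $\bar p^\pm=P(z_j^\pm)$, so that $\bar w_j=\bar p^+-\bar p^-$. For each sign, direct differentiation gives
$$\frac{d\bar p^\pm}{dt}=-\phi(\bar p^\pm)+F^\pm,\qquad F^\pm=2u_0\dot u_0\,\frac{u_0-U(z_j^\pm\pm b_j)}{u_0+\epsilon},$$
where $u_0=U(z_j^\pm)$. In particular, $|F^\pm|\le|b_j||\dot u_0|$.

The times with $u_0<2\rho$ contribute at most $2\rho b_j^*$ to $\int|F^\pm|$, because $u_0$ is monotone. On the remaining times we use (7). It gives $\dot u_0^2\le1$ when $u_0\ge1$, and $\dot u_0^2\le|\dot u_0|/u_0$ when $2\rho\le u_0\le1$. Over those times, $\int\dot u_0^2\le\Lambda:=T+\log(1/\rho)$. By Cauchy–Schwarz,
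$$\int_0^t(|F^+|+|F^-|)\le Q_j:=4\rho b_j^*+2\Big(\Lambda\int_0^tb_j^2\Big)^{1/2}.$$

Let $I_j=\int_0^t|\phi(\bar p^+)-\phi(\bar p^-)|$, so that $V_j\le I_j+Q_j$. The difference $\phi(\bar p^+)-\phi(\bar p^-)$ has the sign of $\bar w_j$. Differentiating $|\bar w_j|$ therefore shows that
$$\max\Big(I_j,\ \sup_{[0,t]}|\bar w_j|\Big)\le|\bar w_j(0)|+Q_j.\tag{9}$$

Let $\underline p=\min_\pm p_j^\pm(0)$. Then $|\bar w_j(0)|=\underline p\,(e^{2|h_j|}-1)\le C\underline p|h_j|$. There are two cases.

- If $\underline p\le2(T+Q_j)$, then (9) and $|h_j|\le C_1$ give $I_j\le C(T|h_j|+Q_j)$.
- Otherwise $\bar p^\pm\ge\underline p-T-Q_j\ge\underline p/2$ throughout. The bound on $\phi'$ and (9) give $I_j\le(2T/\underline p)(|\bar w_j(0)|+Q_j)\le C(T|h_j|+Q_j)$.

Taking the Euclidean norm over $j$, we obtain
$$V\le C\Big(T\|h\|+\rho B_*+\Big(\Lambda\int_0^t\|b\|^2\Big)^{1/2}\Big).\tag{10}$$

**Step 3: A maximal inequality.** We bound $B_*$ by the dyadic argument of Rademacher and Menshov. Divide $[0,t]$ into $2^l$ equal intervals $[t_i,t_{i+1}]$, and write $\Delta_i$ for the increment over the $i$-th one.

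By (7), $\max(u_\alpha,2\rho)^2$ is $2$-Lipschitz in time. Hence
$$|\Delta_iu_\alpha|\le\sqrt{2t2^{-l}}+|\Delta_i\min(u_\alpha,2\rho)|,$$
and by monotonicity the last terms sum over $i$ to at most $2\rho$.

Now integrate $\Delta_i\partial_\alpha W_j$ from $\alpha=0$ to $\alpha=b_j(t_i)$. Since $P'$ is $1$-Lipschitz in $U$,
$$|W_j(t_{i+1},b_j(t_i))-W_j(t_i,b_j(t_i))|\le|\Delta_i\bar w_j|+4\sqrt{2t2^{-l}}\,|b_j(t_i)|+E_{ij},$$
where $E_{ij}\ge0$ and $\sum_iE_{ij}\le8\rho b_j^*$. Square, sum over $i$ and $j$, and apply (8). At every level $l$,
$$\Big(\sum_i\|\Delta_ib\|^2\Big)^{1/2}\le C(V+\sqrt TB+\rho B_*)\le C(V+\rho B_*).$$

Let $L=\lceil3\log_2d\rceil$. The value of $b_j$ at a grid point of level $L$ is a sum of at most one increment from each level $0,\dots,L$. Between adjacent grid points, $b_j$ moves by at most $(t2^{-L}\int_0^t\dot b_j^2)^{1/2}$. Since $\|\dot b\|\le C\sqrt d$, these last quantities have Euclidean norm at most $CT/d$. Minkowski's inequality gives
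$$B_*\le C\log d\,(V+\rho B_*)+CT/d.\tag{11}$$

**Step 4: Closing the estimate.** Multiply (11) by $\rho$. For large $C'$, this gives $\rho B_*\le(C/C')V+CT/d$. Enlarging $C'$ again, we absorb this term into (10). Since $\|b(t)\|\le CV$,
$$\|b(t)\|^2\le CT^2(\|h\|+1/d)^2+C\Lambda\int_0^t\|b\|^2.$$
The same inequality holds at all earlier times, and $\Lambda\le C\log\log d$. Gronwall's inequality yields
$$\|b(t)\|\le C(\log d)^{CT}\,T(\|h\|+1/d).$$
For large $C_2$, the right side is at most $\min(\Xi,\rho/2)$. By continuity, the assumption $\|b\|_\infty\le\rho$ therefore holds on all of $[0,T]$, and the lemma follows. ∎

## E Proof of Theorem 4.1

We work on the event of Lemma C.1 and take $d$ large.

**A sufficient condition for failure.** Let $\tau$ satisfy $1/(C\kappa\log d)\le\tau^2\le C$, and put $T=11\tau^2$. We claim that Adam fails if

- (i) $\sqrt{p_i(0)}\le\tau$ for some $i\in\mathrm{supp}(p^*)$, and
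- (ii) $\|b(t)\|_\infty\le\tau$ for all $t\le T$.

By (6), (ii) and $U'\le\frac12$, every coordinate satisfies $\sqrt{p_j(t)}\le\sqrt{p_j(0)}+\tau/2$ on $[0,T]$. Lemma C.1 then shows that $R$, $M$ and $\sum_j(x_j)_+$ are all $O(d)$ at time $T$.

For the coordinate in (i), we have $x_i(0)\le3\tau$. Since $\epsilon\le\tau/2$, we also have $s(p_i)\ge1/(2\tau)$ on $[0,T]$. Thus
$$x_i(t)\le4\tau-\frac t{2\tau}\le-\tau\qquad\text{for }t\in[10\tau^2,11\tau^2].$$
On this interval $\sqrt{p_i}\le e^{-\tau/(2\epsilon)}\le\epsilon$, so $s(p_i)\ge1/(2\epsilon)$. Substituting back into (6) gives
$$x_i(T)\le-\frac{\tau^2}{2\epsilon}\le-\frac{d\log d}C.$$
Hence at time $T$,
$$Y-M\ge\frac{d\log d}C-O(d)>\|w^*\|_1,\qquad R=O(d)<\frac1{10\epsilon}.$$
So $p(T)\in\mathcal T$, and Lemma B.1 proves the claim.

Condition (i) holds as soon as $|\theta^+_{0,j}|\le\tau e^{-C_1/2}$ for some $j\in\mathrm{supp}(w^*)$. It remains to choose $\tau$ and verify (ii).

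**Part (a).** Take $G=G_0$ from Appendix C, and set $9\omega^2=q_*e^{-C_1}$. By (F2) and (F3), this set satisfies the hypothesis of Lemma D.1 with a constant $\nu$, except with exponentially small probability.

Choose $\tau=1/(C_3\sqrt{\kappa\log d})$ for a large constant $C_3$. For large $d$, we have $T\le\omega^2$ and $(\log d)^{C_2T}\le2$. Also $\|h\|\le C\sqrt\kappa$. Therefore
$$\Xi\le C\tau^2\sqrt\kappa\le\min(\tau,1/\log d),$$
and Lemma D.1 gives (ii).

The Gaussian entries on the support are independent. The probability that none has magnitude at most $\tau e^{-C_1/2}$ is at most
$$(1-\tau/C)^\kappa\le\exp\big(-C^{-1}\sqrt{\kappa/\log d}\big).$$

**Part (b).** If $\kappa\ge\log^2d$, apply (a) with $\gamma=\frac12$. Otherwise use Lemma C.1 with $\gamma=\frac12$, and choose a constant $\tau$ such that
$$\mathbb P\big(|\theta^+_{0,j}|\le\tau e^{-C_1/2}\big)\ge1-\delta/2.$$

Set $\omega^2=T=11\tau^2$ and $G=\{j:q_j\ge9\omega^2e^{C_1}\}$. With probability $1-o(1)$, this set contains a fixed positive fraction of the coordinates. Since $n=o(d)$, (F2) and (F3) again supply a constant $\nu$. This fixes $C_2$.

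If $n\le d/\log^{C_4}d$, then $\|h\|+1/d\le C(\log d)^{1-C_4/2}$. Choosing $C_4>4+2C_2T$ gives $\Xi=o(1/\log d)$, so (ii) holds. The total exceptional probability is at most $\delta/2+o(1)\le\delta$. ∎

## F Proofs of Theorem 5.1 and Proposition 3.1

By (F2), we may assume that $Z$ has rank $n$.

### F.1 Proof of Theorem 5.1(a)

By (F4), every $\Delta\in\ker Z$ satisfies $\|\Delta\|_1\ge\sqrt N\|\Delta\|$, where $N=256\kappa\epsilon^{-4/3}$. We first show that
$$\langle s(p),p-p^*\rangle>0\qquad\text{whenever }p\ge0,\ Ap=y,\ p\ne p^*.\tag{12}$$

Let $\Delta=p^+-p^--w^*\in\ker Z$. If $\Delta=0$, then $p\ge p^*$ and (12) is clear. Otherwise put $\alpha=\min(\|\Delta\|/\sqrt\kappa,2)$, and let $f(u)=us(u)$, an increasing function. On the support of $p^*$, the deficit $p_i^*-p_i$ is at most $\min(|\Delta_j|,2)$ for the corresponding $j$. Since $s\le1/\epsilon$,
$$\langle s(p),p-p^*\rangle\ge\sum_{j\notin\mathrm{supp}(w^*)}f(|\Delta_j|)-\frac{\kappa\alpha}\epsilon.$$

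Set $u_*=2\|\Delta\|/\sqrt N$. The entries of $\Delta$ with magnitude above $u_*$ have $\ell_1$ mass at most $\sqrt N\|\Delta\|/2$. The entries on the support have mass at most $\sqrt\kappa\|\Delta\|\le\sqrt N\|\Delta\|/4$. The remaining entries therefore have mass at least $Nu_*/8$.

Using that $s$ decreases and that $u_*\ge2\alpha\sqrt{\kappa/N}$, we get
$$\sum_{j\notin\mathrm{supp}(w^*)}f(|\Delta_j|)\ge\frac N8f\big(2\alpha\sqrt{\kappa/N}\big)\ge\frac{\kappa\alpha}{8(\kappa/N)^{3/4}+4\epsilon(\kappa/N)^{1/2}}\ge\frac{8\kappa\alpha}{3\epsilon}.$$
This proves (12).

The function $D$ is separable, with $\partial_jD=(p_j-p_j^*)/(p_js(p_j))$. On the closed orthant it is continuous at $p^*$, its unique minimizer. Its sublevel sets form a basis of neighborhoods of $p^*$.

Fix such a sublevel set. By Lemma A.1, all the paths $p^c$ lie in one compact subset of $\{p\ge0:Ap=y\}$. On the part of this subset outside the sublevel set, the left side of (12) is at least some $\mu>0$. Hence $\dot D\le-\mu/2$ there, for $t\ge1$ and large $c$.

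The values $D(p^c(1))$ are bounded as $c\to\infty$. So the path enters the sublevel set by a time independent of $c$, and never leaves it. Theorem 3.1 gives recovery. ∎

### F.2 Proof of Theorem 5.1(b)

Fix $j\in\mathrm{supp}(w^*)$ and a set $G$ of $2n$ other coordinates. By (F2), there is a vector $f$ supported on $G$ with $Zf=w_j^*Z_j$ and $\|f\|\le C$. The vector $w=w^*-w_j^*e_j+f$ interpolates the data and has $w_j=0$. By Hölder's inequality,
$$\sum_l\sqrt{|w_l|}\le\sqrt2\,\kappa+(2n)^{3/4}\|f\|^{1/2}\le C(\kappa+n^{3/4}).$$

Consider $p=(w_+,w_-)+u\mathbf 1\in\Gamma$ as $u\downarrow0$. Since $R(p)\le2\sum_l\sqrt{p_l}$, the hypothesis gives $R(p)<1/(10\epsilon)$ for small $u$. Meanwhile $M(p)$ stays bounded and $Y(p)\to+\infty$. Thus $\mathcal T$ is nonempty.

Each $p\in\mathcal T$ is the landing point of $\theta_0=\sqrt p$, and the landing map is continuous. The initializations that land in $\mathcal T$ therefore form a nonempty open set. By Lemma B.1, Adam fails from all of them. ∎

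### F.3 Proof of Proposition 3.1

For SGD, (1) reads $\dot p=p(a-1)$. The solution is global by (F1). It is bounded because $\frac d{dt}\|p\|_1=-\sum_jp_j(a_j-1)^2\le0$.

The function $D_0=\|p\|_1-\langle p^*,\log p\rangle$ satisfies $\dot D_0=\|p^*\|_1-\|p\|_1$. With $\Delta$ as in F.1, we have
$$\|p\|_1-\|p^*\|_1\ge\|\Delta\|_1-2\sqrt\kappa\|\Delta\|.$$
By (F4), this is positive when $\Delta\ne0$. When $\Delta=0$ and $p\ne p^*$, we have $\|p\|_1>\|p^*\|_1$ because $p\ge p^*$. The sublevel-set argument of F.1 now applies with $D_0$ in place of $D$. ∎
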